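# A Short Proof of the Level-Boundedness Criterion for Weakly Efficient Sets in Convex Vector Optimization with Cone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a feasible convex vector optimization problem in $R^n$ with lower semicontinuous data and a cone constraint in a normed space. Huang, Yang, and Teo showed that its weakly efficient solution set is nonempty and compact exactly when every component of the objective is level-bounded on every perturbed feasible set. We give a short, self-contained proof of this theorem. The difficult implication is obtained by using one elementary fact about convex inequalities twice, with the Weierstrass theorem in between. We then derive the convergence of the associated penalty methods. For convex problems with a nonempty compact weakly efficient set and a penalty exponent of at least one, this requires neither a solid cone nor a constraint qualification.

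**Key Words.** Convex vector optimization, cone constraints, weakly efficient solutions, level-boundedness, penalty methods.

## 1. Introduction and Preliminaries

Inequalities between vectors of $R^l$ are understood componentwise. In particular, $a<b$ means that $a_i<b_i$ for all $i$. Let $Y$ be a real normed space, let $K\subset Y$ be a nonempty closed convex cone, and put

$$K^*=\{\mu\in Y^*:\mu(u)\ge 0,\ \forall u\in K\}.$$

The problem under study is

$$\text{(P)}\qquad \min\ f(x),\quad \text{s.t.}\quad x\in X,\quad g(x)\in -K.$$

Here $X\subset R^n$ is closed and convex, and the components $f_i$ of $f:X\to R^l$ are convex and lower semicontinuous (lsc). The map $g:X\to Y$ is convex for the order induced by $K$, and $\mu\circ g$ is lsc for every $\mu\in K^*$. Thus, each such $\mu\circ g$ is an lsc convex function.

For $v\in Y$, put $X_v=\{x\in X:g(x)\in v-K\}$. The feasible set is $X_0$, and it is always assumed to be nonempty. By the separation theorem, $u\in K$ if and only if $\mu(u)\ge0$ for all $\mu\in K^*$. Hence,

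$$X_v=\{x\in X:\mu(g(x))\le\mu(v),\ \forall\mu\in K^*\},\tag{1}$$

and $X_v$ is closed.

**Definition 1.1.** A point $x\in X_0$ is weakly efficient if no $y\in X_0$ satisfies $f(y)<f(x)$. It is efficient if no $y\in X_0$ satisfies $f(y)\le f(x)$ and $f(y)\ne f(x)$. We write WE and E for the sets of such points.

**Definition 1.2.** A function $h:X\to R$ is level-bounded on $A\subset X$ if $\{x\in A:h(x)\le c\}$ is bounded for every $c\in R$. Equivalently, $h(x_k)\to+\infty$ whenever $x_k\in A$ and $\|x_k\|\to+\infty$.

For $y\in X_0$, we use the closed sets

$$L_i(y)=\{x\in X_0:f_i(x)\le f_i(y)\},\qquad L(y)=\bigcap_{i=1}^l L_i(y).$$

In this notation, the definition of weak efficiency reads

$$\mathrm{WE}=\bigcap_{y\in X_0}\ \bigcup_{i=1}^l L_i(y).\tag{2}$$

In particular, WE is closed, and it contains every minimizer of any $f_i$ over $X_0$.

Deng (Ref. 1) characterized the nonemptiness and compactness of WE through the individual objectives for convex problems without an explicit cone constraint. Huang and Yang (Ref. 2) treated finitely many inequality constraints. The theorem for (P) is due to Huang, Yang, and Teo (Ref. 3, Theorem 2.1). Their proof rewrites the cone constraint as one scalar inequality, imports Theorem 3.1 and Lemma 3.1 of Ref. 2, and then converts the resulting condition into one on the sets $X_v$. The passage from the vector problem to its components is contained in the imported theorem.

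Related criteria have been obtained by asymptotic analysis (Refs. 4–6) and for general ordering cones (Refs. 5, 7, 8). Hieu et al. (Ref. 9) study the unboundedness of WE, for continuous data, through the closedness and upper semicontinuity of the solution maps of scalarized problems.

In this paper, we prove the theorem of Ref. 3 directly, under its original assumptions. The idea is that a minimizer of $f_i$ over a compact set WE must minimize $f_i$ over the whole feasible set. The proof uses no theorem on vector optimization, no supporting weights, no asymptotic functions, no solution maps, and no reformulation of (P).

Both ingredients are classical. Lemma 2.1 is a form of the invariance of recession cones of level sets (Ref. 10, Corollary 8.3.3 and Theorem 8.7), and we include its proof. Minimizing over a section $L(y)$ is the standard way to produce a solution dominating $y$ (Refs. 11–12). What we offer is the short argument that combines them. We have not examined the full proofs in Refs. 1, 2, 4, 5, 7, 8, and so we claim no priority for any individual step.

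Section 2 contains the entire proof. Section 3 applies the result to penalty methods.

## 2. Characterization of Nonempty Compact Weakly Efficient Sets

We need one lemma. It says that a solvable system of convex inequalities with a bounded solution set keeps a bounded solution set when the right-hand sides are changed.

**Lemma 2.1.** Let $\{h_\alpha\}$ be any family of real-valued lsc convex functions on $X$. For a family $c=\{c_\alpha\}$ of real numbers, let

$$S(c)=\{x\in X:h_\alpha(x)\le c_\alpha,\ \forall\alpha\}.$$

If $S(b)$ is nonempty and bounded for some $b$, then $S(c)$ is bounded for every $c$.

**Proof.** Take $a\in S(b)$ and $\delta>0$ such that $\|x-a\|<\delta$ for all $x\in S(b)$. Suppose that $x_k\in S(c)$ and $\delta<\|x_k-a\|\to+\infty$. Put

$$t_k=\delta/\|x_k-a\|,\qquad z_k=(1-t_k)a+t_kx_k\in X.$$

Since $\|z_k-a\|=\delta$, we may assume that $z_k\to z\in X$ with $\|z-a\|=\delta$. As $t_k\to0$, for every $\alpha$ we have

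$$h_\alpha(z)\le\liminf_k h_\alpha(z_k)\le\lim_k\,[(1-t_k)b_\alpha+t_kc_\alpha]=b_\alpha .$$

Hence, $z\in S(b)$, contrary to the choice of $\delta$. □

**Theorem 2.1** (Ref. 3). Under the assumptions of Section 1, WE is nonempty and compact if and only if $f_i$ is level-bounded on $X_v$ for all $i\in\{1,\dots,l\}$ and all $v\in K$.

**Proof.** *Sufficiency.* Taking $v=0$, we see that every $L_i(y)$ is compact. So, WE is compact by (2). Moreover, $f_1$ attains its minimum over $X_0$, and a minimizer belongs to WE.

*Necessity.* Fix $i$, and let $w$ minimize $f_i$ over the nonempty compact set WE.

*Step 1. Every $L(y)$, $y\in X_0$, is compact.* We have $w\in L(w)\subset\mathrm{WE}$, because a feasible point that strictly improves on a point of $L(w)$ would strictly improve on $w$. Thus, $L(w)$ is nonempty and bounded. By (1), the closed sets $L(w)$ and $L(y)$ are defined by the same functions $f_1,\dots,f_l$ and $\mu\circ g$, $\mu\in K^*$, with different right-hand sides. Lemma 2.1 gives the claim.

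*Step 2. The point $w$ minimizes $f_i$ over $X_0$.* Given $y\in X_0$, let $z$ minimize $f_i$ over $L(y)$, which is compact and contains $y$. A feasible $x$ with $f(x)<f(z)$ would lie in $L(y)$ and have a smaller value of $f_i$. Hence, $z\in\mathrm{WE}$, and so

$$f_i(w)\le f_i(z)\le f_i(y).$$

*Step 3. The function $f_i$ is level-bounded on $X_v$.* By Step 2, $L_i(w)$ is the set of minimizers of $f_i$ over $X_0$. It is therefore a nonempty subset of the bounded set WE. By (1) and Lemma 2.1, applied now to $f_i$ and the functions $\mu\circ g$, the set $\{x\in X_v:f_i(x)\le c\}$ is bounded for all $v$ and $c$. □

**Remark 2.1.** Sufficiency uses only $v=0$, while Step 3 is valid for all $v\in Y$. The proof also gives the form of the criterion that goes back to Ref. 1: WE is nonempty and compact if and only if each $f_i$ has a nonempty compact set of minimizers over $X_0$.

## 3. Applications to Penalty Methods

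We now give a direct treatment of the penalty methods of Ref. 3. Nothing in this section is needed for Theorem 2.1.

Let $\rho(x)$ be the distance from $g(x)$ to $-K$. We have the standard formula

$$\rho(x)=\sup\{\mu(g(x)):\mu\in K^*,\ \|\mu\|\le1\}.\tag{3}$$

Indeed, for such $\mu$ and $u\in K$, we have $\mu(g(x))\le\mu(g(x)+u)\le\|g(x)+u\|$, so the supremum is at most $\rho(x)$. If $\rho(x)=0$, it is attained at $\mu=0$. If $\rho(x)>0$, separating $-K$ from the open ball with center $g(x)$ and radius $\rho(x)$ gives $\mu\in K^*$ with $\|\mu\|=1$ and $\mu(g(x))\ge\rho(x)$.

By (3), $\rho$ is lsc, and it is convex when $g$ is convex. It vanishes exactly on $X_0$.

Fix $\gamma>0$. For $r>0$, the penalty problem is

$$(\mathrm{P}_r)\qquad\min_{x\in X}\ p(x,r),\qquad p_i(x,r)=f_i(x)+r\rho(x)^\gamma,\quad i=1,\dots,l.$$

Let $\mathrm{WE}_r$ and $\mathrm{E}_r$ be its sets of weakly efficient and efficient solutions. We consider two conditions.

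- **(A)** For some $\varepsilon>0$, every $f_i$ is level-bounded on $N_\varepsilon=\{x\in X:\rho(x)\le\varepsilon\}$.
- **(B)** For some $\bar r>0$ and $m\in R$, we have $p_i(x,\bar r)\ge m$ for all $x\in X$ and all $i$.

Condition (B) is condition (4) of Ref. 3. Condition (A) follows from the hypothesis of Theorem 3.1 there, namely, level-boundedness on $X_{k^0}$ for some $k^0\in\operatorname{int}K$. Indeed, if the ball of radius $2\varepsilon$ about $k^0$ lies in $K$, then $N_\varepsilon\subset X_{k^0}$.

**Theorem 3.1.** Retain the assumptions of Section 1, except that $X$, $f$, and $g$ need not be convex. If (A) and (B) hold, then there is $r'>0$ such that:

(i) WE is nonempty and compact, and E is nonempty and bounded.

(ii) For $r\ge r'$, $\mathrm{WE}_r$ is nonempty and compact, and $\mathrm{E}_r$ is nonempty and bounded.

(iii) If $r'\le r_k\to+\infty$ and $x_k\in\mathrm{WE}_{r_k}$, then $\{x_k\}$ is bounded and all its cluster points lie in WE.

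(iv) For each $x^*\in\mathrm{E}$, there are $x_r\in\mathrm{E}_r$, $r\ge r'$, with $f(x_r)\to f(x^*)$ as $r\to+\infty$.

**Proof.** Fix $x_0\in X_0$. Put $M=\max_if_i(x_0)$, so that $M\ge m$, and let $r'=\bar r+(M-m+1)/\varepsilon^\gamma$. Define

$$T=\bigcup_i\{x\in N_\varepsilon:f_i(x)\le M\},\qquad T_r=\bigcup_i\{x\in X:p_i(x,r)\le M\}.$$

By (A), $T$ is compact. By (B),

$$(r-\bar r)\rho(x)^\gamma\le M-m,\qquad x\in T_r,\quad r\ge r',\tag{4}$$

and hence $T_r\subset T$ for $r\ge r'$.

Formula (2) does not depend on convexity, and it applies to $(\mathrm{P}_r)$ as well as to (P). It shows that WE and $\mathrm{WE}_r$ are closed. Taking $y=x_0$ in it gives $\mathrm{WE}\subset T$ and $\mathrm{WE}_r\subset T_r$. So, these sets are compact for $r\ge r'$, and their subsets E and $\mathrm{E}_r$ are bounded.

(i) A minimizer of $\sum_if_i$ over the nonempty compact set $L(x_0)\subset T$ belongs to E.

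(ii) Let $x^*\in\mathrm{E}$. By (2), $f_i(x^*)\le M$ for some $i$. Thus, the closed set $\{x\in X:p(x,r)\le f(x^*)\}$, which contains $x^*$, lies in $T_r$ and is compact. A minimizer $x_r$ of $\sum_ip_i(\cdot,r)$ over it belongs to $\mathrm{E}_r$ and satisfies

$$f(x_r)\le f(x^*).\tag{5}$$

(iii) We have $x_k\in T$, and $\rho(x_k)\to0$ by (4). Since $\rho$ is lsc, every cluster point $\hat x$ is feasible. Let $y\in X_0$. For each $k$, there is an $i$ with

$$f_i(x_k)\le p_i(x_k,r_k)\le p_i(y,r_k)=f_i(y).$$

Hence, the closed set $\bigcup_i\{x\in X:f_i(x)\le f_i(y)\}$ contains every $x_k$, and so it contains $\hat x$. By (2), $\hat x\in\mathrm{WE}$.

(iv) Take the points $x_r$ from (ii). By (iii), every sequence $r_k\to+\infty$ has a subsequence along which $x_{r_k}\to\hat x\in X_0$. Along it, (5) gives

$$f_i(\hat x)\le\liminf_kf_i(x_{r_k})\le\limsup_kf_i(x_{r_k})\le f_i(x^*),\qquad i=1,\dots,l.$$

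The efficiency of $x^*$ forces $f(\hat x)=f(x^*)$, so $f(x_{r_k})\to f(x^*)$ along the subsequence. As $\{r_k\}$ was arbitrary, (iv) follows. □

In the convex case, Theorem 2.1 and Lemma 2.1 supply the hypotheses.

**Theorem 3.2.** Let the assumptions of Section 1 hold, and let WE be nonempty and compact. Then (A) holds for every $\varepsilon>0$. If $\gamma\ge1$, then (B) holds too. Consequently, statements (i)–(iv) of Theorem 3.1 are valid for $\gamma\ge1$, and they are valid for $0<\gamma<1$ provided that (B) holds.

**Proof.** Fix $x_0\in X_0$ and $i$. By Theorem 2.1, the set

$$\{x\in X:f_i(x)\le f_i(x_0),\ \rho(x)\le0\}$$

is nonempty and bounded. Lemma 2.1, applied to $f_i$ and $\rho$, gives (A) for every $\varepsilon>0$.

In particular, $f_i$ attains a minimum value $m_i$ over $N_1$. Put $a_i=f_i(x_0)-m_i\ge0$, and let $\gamma\ge1$. Take $x\in X$ and write $s=\rho(x)$. If $s\le1$, then $f_i(x)\ge m_i$. If $s>1$, then $x_0+(x-x_0)/s\in N_1$ by the convexity of $\rho$. The convexity of $f_i$ now gives

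$$m_i\le f_i(x_0)+[f_i(x)-f_i(x_0)]/s,$$

whence

$$f_i(x)\ge f_i(x_0)-a_is\ge m_i-a_is^\gamma.$$

Thus, (B) holds with $\bar r=1+\max_ia_i$ and $m=\min_im_i$. □

**Remark 3.1.** Theorem 3.2 of Ref. 3 assumes that $\operatorname{int}K\ne\emptyset$. Proposition 3.1 and Corollary 3.1 there also assume that $Y$ is a Hilbert space and that the Slater condition holds. None of these assumptions is used above.

**Remark 3.2.** Part (ii) of Theorem 3.2 and of Corollary 3.1 in Ref. 3 states that $\mathrm{E}_r$ is compact. We assert only boundedness, because $\mathrm{E}_r$ need not be closed. The following example is of a classical type (cf. Ref. 13).

Let $X\subset R^3$ be the convex hull of the point $(0,1,-1)$ and the disk

$$\{x:(x_1-1)^2+(x_2-1)^2\le1,\ x_3=0\}.$$

Let $f(x)=x$, $Y=R$, $K=R_+$, and $g\equiv-1$. All the hypotheses of those two results hold, and $\mathrm{E}_r=\mathrm{E}$ for every $r$. For $0<\theta<\pi/2$, the point $(1-\cos\theta,1-\sin\theta,0)$ is the unique minimizer of $x_1\cos\theta+x_2\sin\theta$ over $X$, so it is efficient. Its limit $(0,1,0)$ as $\theta\to0$ is dominated by $(0,1,-1)$.
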